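# Noise Regularization Beyond Ridge: Two Noise Draws Attain the Optimal Model Averaging Rate in Bounded Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise regularization, proposed by Liao, Ma, Neuhierl and Shi, adds artificial Gaussian predictors to a regression, interpolates the data, and averages the forecasts over independent draws of the noise. It is usually understood as an indirect form of Ridge regression. This paper applies it to an arbitrary class of models, possibly nonconvex and misspecified, and shows that it achieves what no penalty on that class can. Suppose that outcomes and models are bounded, the $n$ observations are i.i.d., the outcome is not perfectly predictable, and the number of noise predictors exceeds $n$ by an amount of order $n$. Then the average of just two draws has expected squared error within $O(\log M/n)$ of the best of $M$ models. This is the minimax rate, whereas one draw, or any penalized least squares choice among the models, can lose order $n^{-1/2}$. Oracle inequalities with leading constant one also hold for infinite classes, including clipped subset regressions and neural networks. They follow from a leave-one-out inequality for fixed data. Among interpolating fits, the condition on the number of noise predictors is necessary.

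## 1 Introduction

Liao, Ma, Neuhierl and Shi (2023), henceforth LMNS, recommend an unusual forecasting procedure. The forecaster appends columns of pure noise to the predictors, computes the minimum norm fit that interpolates the sample, and discards the noise coefficients. She then repeats this with fresh noise and averages the forecasts. LMNS prove that the procedure attains the oracle risk asymptotically in a linear factor model. They also report that it outperforms Ridge, and suggest two reasons: a Jensen gap between random and deterministic shrinkage, and a resemblance to model averaging.

Existing theory explains why the procedure *resembles* a penalty. When noise predictors are numerous, their Gram matrix is close to a multiple of the identity, and interpolation reproduces Ridge (Kobak, Lomond and Sanchez, 2020; Muthukumar et al., 2020). On this account the randomness of the noise is a nuisance that averaging removes. Two questions remain. Can noise regularization improve on deterministic regularization by more than a constant factor? If so, how much noise and how many draws does it take?

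We answer both by letting an arbitrary class $\mathcal F$ of models replace the linear model. The noise still enters linearly and the algorithm is otherwise unchanged. The class may consist of competing forecasts, of regressions on different subsets of the predictors, or of neural networks. None of its members needs to be correct. Outcomes and models are bounded throughout.

There are three results. The first is a *leave-one-out inequality* (Theorem 1). Let the number $m$ of noise predictors satisfy $m-n\asymp n$, and take any data set that no midpoint of two models fits almost perfectly. The expected leave-one-out error of the noise-regularized forecast is then at most the penalized in-sample error of the best model, plus a local complexity term. The leading constant is one, and two draws suffice.

The second is *out-of-sample optimality* (Theorem 2 and Corollary 1). For i.i.d. data with a nonvanishing unpredictable component, the expected excess risk over the best of $M$ models is $O(\log M/n)$. This is the minimax rate of model averaging. Every rule that returns one model from the class, whatever penalty or validation method it uses, can lose order $n^{-1/2}$ already for $M=2$. Noise regularization thus improves on penalization by a power of the sample size, using equal weights and no tuning parameter other than the ratio $m/n$. The bounds extend to mixing time series when the algorithm is run on spaced subsamples (Corollary 2).

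The third identifies the *right amount of noise* (Theorem 3). For $m\ge n$, the worst-case excess risk with two models is $O(1/n)$ if and only if $m-n\asymp n$. In particular, the optimal rate is lost when $m/n\to\infty$, which is the regime where noise imitates a deterministic penalty.

The rates themselves are known to be attainable by procedures designed for that purpose, reviewed in Section 3.5. The contribution is that interpolation with noise attains them without any such design. We do not claim that noise improves on Ridge within a linear model.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and a prime for transposition. When the sample is fixed, a model $f$ is identified with the vector with entries $f_t=f(x_t)$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is eventually bounded away from zero and infinity.

## 2 Model and selection benchmark

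### 2.1 Forecasting with an arbitrary class

The forecaster observes $(x_t,y_t)_{t=1}^n$ and predicts $y_{\rm new}$ from $x_{\rm new}$. The predictors take values in any measurable space. She has a class $\mathcal F$ of models and a penalty $J$ on $\mathcal F$, which may be identically zero.

**Assumption 1.** The outcomes and all $f\in\mathcal F$ take values in $[-1,1]$, and $0\le J(f)\le1$.

The restriction $J\le1$ only discards models for which our risk bounds would be trivial. We assume that the minima below are attained and selected by a measurable rule, and that all suprema are measurable.

The risk of a model is $R(f)=\mathbb E(y_{\rm new}-f(x_{\rm new}))^2$. The *regret* of a forecast is its expected squared error minus $\inf_{f\in\mathcal F}R(f)$. Because the class may be misspecified, a bound by a multiple of the best model's error would not control regret. The leading constant must be exactly one.

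### 2.2 Forecast under model selection

A *selector* is a rule, possibly randomized, that returns a member of $\mathcal F$. Penalized least squares over $\mathcal F$ is a selector, as are information criteria and cross-validation. Their limitation is classical (Lee, Bartlett and Williamson, 1998; Catoni, 2004; Juditsky, Rigollet and Tsybakov, 2008). We record the simplest version as a benchmark.

**Proposition 1.** *Let $\mathcal F$ consist of the constants $-1$ and $1$. For every $n$ and every selector, there is an i.i.d. law with $|y|\le1$ and $\operatorname{Var}(y\mid x)\ge3/4$ under which the regret is at least $1/(3\sqrt n)$.*

With $M$ models, the worst-case regret of selection is of order $\sqrt{\log M/n}$. The minimax rate over all forecasts is $\log M/n$ (Tsybakov, 2003; Audibert, 2009).

## 3 Noise regularization

**Algorithm 1 (noise-regularized forecast).** Choose $m\ge n$ and $B\ge1$.

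*Step 1 (adding noise).* Draw an $n\times m$ matrix $Z$ of independent $N(0,1)$ entries, with rows $z_t'$. Compute

$$
(\hat f,\hat\gamma)\in\arg\min_{f\in\mathcal F,\ \gamma\in\mathbb R^m}\Big\{J(f)+\|\gamma\|^2:\ \ y_t=f(x_t)+z_t'\gamma\ \text{ for all }t\Big\}.\tag{3.1}
$$

*Step 2 (averaging).* Run Step 1 on the same data with $B$ independent draws of $Z$, and forecast with $\bar f_B=B^{-1}\sum_{b=1}^B\hat f_b$.

For $f(x)=x'\beta$ and $J(f)=\|\beta\|^2$, this is Algorithm 1 of LMNS. Put $k=m-n-1$.

**Assumption 2.** For some fixed $\kappa\in(0,1]$, $\ \kappa n\le k\le n/\kappa$.

### 3.1 Noise as a model averaging mechanism

Eliminating $\gamma$ from (3.1) shows that $\hat f$ minimizes $q_f+J(f)$, where

$$
q_f=(y-f)'(ZZ')^{-1}(y-f).
$$

Since $\mathbb E(ZZ')^{-1}=I_n/k$, each draw solves a randomly perturbed version of the penalized least squares problem $\min_f\{\|y-f\|^2+kJ(f)\}$.

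Fix the data, and let $\hat f^{-t}$ solve (3.1) with observation $t$ deleted and the other rows of $Z$ unchanged. Three quantities govern the analysis, with all expectations taken over the noise:

$$
G=\mathbb E\big[\|y-\hat f\|^2-kq_{\hat f}\big],\qquad
V=\sum_{t}\operatorname{Var}\hat f(x_t),\qquad
\Delta=\sum_t\mathbb E\big|\hat f(x_t)-\hat f^{-t}(x_t)\big|.\tag{3.2}
$$

The quantity $G$ would vanish for a model chosen without looking at $Z$, so it measures overfitting *to the artificial noise*. The quantity $\Delta$ measures overfitting *to the data*. The variance $V$ is a Jensen gap: averaging $B$ draws lowers the expected sum of squared errors by $(1-1/B)V$.

The main step of the proof is the inequality

$$
\Delta\le C(G+1).\tag{3.3}
$$

It says that the fit cannot overfit the data without also overfitting the noise. The reason is that deleting observation $t$ has the same effect as moving the noise row $z_t$ until the deleted observation is fitted exactly. When $m-n\asymp n$, this requires a move of a bounded number of standard deviations in one direction.

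In turn, the fit can overfit the noise only by varying with it. For $M$ models, $G$ is at most of order $1+\sqrt{V\log M}$. The gain from averaging is linear in $V$, so it absorbs all of this except a term of order $\log M$.

### 3.2 Fixed data: a leave-one-out inequality

LMNS tune their procedure by leave-one-out validation of the averaged forecast. The corresponding criterion here is

$$
\mathrm{LOO}_B=\frac1n\sum_{t=1}^n\mathbb E\big(y_t-\bar f_B^{-t}(x_t)\big)^2,
$$

where $\bar f_B^{-t}$ averages $B$ independent copies of $\hat f^{-t}$ and the expectation is over the noise alone.

We measure the size of $\mathcal F$ by a penalized Gaussian version of the offset complexity of Liang, Rakhlin and Sridharan (2015). For $\xi\sim N(0,I_n)$ and $c>0$, let

$$
\mathfrak C_n(c)=\frac1n\max\Big\{0,\ \sup_{g\in\mathcal F}\mathbb E_\xi\sup_{f\in\mathcal F}\big[\xi'(f-g)-c\|f-g\|^2-cnJ(f)\big]\Big\}.
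$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that, for some $\sigma\in(0,1]$, the data satisfy*

$$
\big\|y-\tfrac12(f+g)\big\|^2\ge\sigma^2n\qquad\text{for all }f,g\in\mathcal F.\tag{3.4}
$$

*There are constants $c_0,C>0$, depending only on $(\kappa,\sigma)$, such that the following hold for every $B\ge2$.*

*(i) For every $c\in(0,c_0]$,*

$$
\mathrm{LOO}_B\le\inf_{f\in\mathcal F}\Big\{\frac1n\|y-f\|^2+\frac knJ(f)\Big\}+C\Big\{\mathfrak C_n(c)+\frac1n\Big\}.
$$

*(ii) If $\mathcal F$ is finite, $\mathfrak C_n(c)$ may be replaced by $H/n$, where*

$$
H=-\sum_{f\in\mathcal F}\mathbb P(\hat f=f)\log\mathbb P(\hat f=f).
$$

No probability model for the data is involved. In part (ii), the price of searching over models is the entropy of the selected model across noise draws. It is at most $\log|\mathcal F|$, and candidates that are rarely selected contribute little to it.

### 3.3 Random data: out-of-sample risk

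**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that the sample and $(x_{\rm new},y_{\rm new})$ are i.i.d., with $\mathbb E\operatorname{Var}(y\mid x)\ge\sigma^2>0$. There are constants $c,C>0$, depending only on $(\kappa,\sigma)$, such that the following hold for every $B\ge2$.*

*(i) The averaged forecast satisfies*

$$
\mathbb E\big(y_{\rm new}-\bar f_B(x_{\rm new})\big)^2\le\inf_{f\in\mathcal F}\Big\{R(f)+\frac knJ(f)\Big\}+C\Big\{\mathbb E\,\mathfrak C_{n+1}(c)+\frac1n\Big\}.\tag{3.5}
$$

*(ii) The forecast $B^{-1}\sum_b\{\hat f_b(x_{\rm new})+z_{{\rm new},b}'\hat\gamma_b\}$, which keeps the noise coefficients and uses fresh noise at the forecast date, satisfies (3.5) with an additional term $C/B$.*

The predictor in part (ii) fits the training sample exactly. With $B\ge n$, it therefore overfits benignly at each of the rates below.

Let $N(\mathcal F,\varepsilon)$ be the supremum, over finite samples, of the $\varepsilon$-covering number of $\mathcal F$ in the empirical $L_2$ norm.

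**Corollary 1.** *Under the conditions of Theorem 2, the following hold for every $B\ge2$.*

*(i) If $\mathcal F$ has $M\ge2$ members and $J=0$, the regret is at most $C\log M/n$.*

*(ii) Let $\mathcal F_1,\mathcal F_2,\dots$ satisfy $\log N(\mathcal F_j,\varepsilon)\le d_j\log(e/\varepsilon)$ for $\varepsilon\in(0,1]$, and let $\sum_je^{-\ell_j}\le1$. Put*

$$
J_j=K\{d_j\log(en)+\ell_j\}/n,\qquad K\ge c^{-2}.
$$

*Let $\mathcal F$ be the union, assumed nonempty, of the classes with $J_j\le1$, and give each model the smallest $J_j$ among the classes containing it. Then*

$$
\mathbb E\big(y_{\rm new}-\bar f_B(x_{\rm new})\big)^2\le\inf_j\Big\{\inf_{f\in\mathcal F_j}R(f)+CJ_j\Big\}+\frac Cn.
$$

*(iii) If $J=0$ and $\log N(\mathcal F,\varepsilon)\le L\varepsilon^{-\nu}$ for some $\nu\in(0,2)$ and all $\varepsilon\in(0,1]$, the regret is at most $Cn^{-2/(2+\nu)}$. Here $C$ also depends on $L$ and $\nu$.*

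Part (i) and Proposition 1 give the separation announced in the Introduction. One draw is a selector and can lose order $n^{-1/2}$. The average of two draws attains the minimax rate.

In part (ii), $d_j$ may be taken proportional to one plus the pseudo-dimension of $\mathcal F_j$ (Haussler, 1995). Two examples are the following.

- Take linear regressions on subsets of $p$ predictors, clipped to $[-1,1]$. The forecast is within $O(s\log(np)/n)$ of the best regression on $s$ predictors, simultaneously for all $s\ge1$. The predictors may have any correlation structure, and the true model may be dense or nonlinear.
- Take clipped ReLU networks with $w$ weights and $l$ layers. Then $d_j=O(wl\log w)$ by Bartlett et al. (2019).

The rate in part (iii) is the minimax regret rate under that entropy condition (Rakhlin, Sridharan and Tsybakov, 2017).

For time series we use the standard spacing device. Let $\beta_{\rm mix}(b)$ be the absolute regularity coefficient of $(x_t,y_t)$ at lag $b$. The predictors may include lagged outcomes.

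**Corollary 2.** *Let $(x_t,y_t)$ be strictly stationary and observed for $t\le T$, and put $n=\lfloor T/b\rfloor-1\ge1$. Let Assumptions 1 and 2 hold, with $\mathbb E\operatorname{Var}(y_t\mid x_t)\ge\sigma^2>0$. For each $j=0,\dots,b-1$, run Algorithm 1 with $B\ge2$ on the dates $T+1-j-ib$, $i=1,\dots,n$. The average of these $b$ forecasts of $y_{T+1}$ has mean squared error at most $4n\beta_{\rm mix}(b)$ plus the right side of (3.5), evaluated for i.i.d. draws from the stationary law.*

Under geometric mixing, a suitable $b\asymp\log T$ gives regret $O(\log M\log T/T)$ against $M$ models.

**Remark 1.** A small modification removes the conditions involving $\sigma$. Append $n$ artificial observations at which $y=1$ and every model predicts zero, and take $m=4n$. The enlarged data satisfy (3.4) with $\sigma^2=1/3$, even after a new observation is adjoined. The artificial rows contribute exactly $n$ to the total loss of every model and to the total leave-one-out loss, so they cancel. Applying Theorem 1 to the enlarged data gives Theorem 1 and Theorem 2(i) for the modified algorithm, with universal constants and with $2$ in place of $k/n$.

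### 3.4 The number of noise predictors

Let $\mathcal R(n,m,B)$ be the supremum of the regret of Algorithm 1 with $J=0$. The supremum is over classes of two models and i.i.d. laws satisfying Assumption 1 and $\mathbb E\operatorname{Var}(y\mid x)\ge1/2$.

**Theorem 3.** *There are universal constants $c,n_0>0$ such that, for all $m\ge n\ge n_0$ and $B\ge1$, with $d=m-n+2$,*

$$
\mathcal R(n,m,B)\ge\frac cn\max\Big\{\frac nd,\ \min\Big(\sqrt{\frac dn},\ \sqrt n\Big)\Big\}.
$$

*Consequently, along any sequence with $n\to\infty$, $m\ge n$ and $B\ge2$, we have $\mathcal R(n,m,B)=O(1/n)$ if and only if $m-n\asymp n$.*

Near the interpolation threshold, the perturbation overwhelms the data. Far above it, the draws agree too often and averaging gains too little. For $m\ge n^2$, the worst-case regret is again at least of order $n^{-1/2}$, however many draws are used.

This does not conflict with the requirement $m\gg n$ in LMNS. In their linear model, the number of noise predictors also sets the strength of the implied Ridge penalty.

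### 3.5 Relation with the literature

*Noise predictors and interpolation.* Bunea, Strimas-Mackey and Wegkamp (2022), LMNS, and Carriero, Huber and Pettenuzzo (2026) analyze linear interpolation in factor models. Haas et al. (2023) make kernel interpolation nearly rate optimal by adding a spiky component that acts as a Ridge penalty. Mentch and Zhou (2022) find that noise features can improve bagged trees, and arXiv:2612.13104 studies this regularizing effect at the population level. We know of no earlier result showing that noise predictors yield the optimal model averaging rate.

*Optimal aggregation.* The rate $\log M/n$ is attained by progressive mixtures (Catoni, 2004; Juditsky, Rigollet and Tsybakov, 2008), by the star algorithm (Audibert, 2007), and by $Q$-aggregation (Lecué and Rigollet, 2014). Liang, Rakhlin and Sridharan (2015) bound the regret of the star algorithm for general classes by an offset complexity. The star algorithm is the closest comparison, since it also combines two models. It chooses the second model and its weight to complement the first, whereas our two fits are computed independently and weighted equally. The star algorithm and $Q$-aggregation are also optimal with high probability. Our bounds are in expectation.

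*Perturbing and averaging.* Breiman (1996) proposed stabilizing model selection by averaging over perturbed data sets. Soloff, Barber and Willett (2024) prove that bagging makes any bounded algorithm stable. For classification with a perfectly accurate model in the class, Larsen (2023) and Aden-Ali et al. (2024) prove optimality of votes among empirical risk minimizers.

*Ideas used in the proof.* Leung and Barron (2006) showed that the variance of an exponentially weighted mixture cancels its degrees of freedom, and our argument follows that pattern. The relation between the stability of a perturbed minimizer and a Gaussian width is familiar from online learning (Abernethy et al., 2014). Identity (A.2) below is of the type introduced by Haff (1979). The passage from leave-one-out error to expected risk is as in Forster and Warmuth (2002). The new ingredient is (3.3).

## 4 Conclusion

The randomness of added noise has a statistical use of its own. In bounded regression, two interpolating fits with independent noise disagree by just enough for their average to offset the cost of model selection. This yields the optimal model averaging rate, which no selector attains. Among interpolating fits, it does so exactly when the excess of noise predictors over observations is proportional to the sample size.

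The analysis assumes exact minimization in (3.1), and its constants are not optimized. Unbounded outcomes, and time series used without spacing, are not covered by the out-of-sample results.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $x$ be constant and let $y\in\{-1,1\}$ have mean $\mu$ or $-\mu$, where $\mu=1/(2\sqrt n)$. The Kullback–Leibler divergence between the two sample laws is

$$
n\mu\log\frac{1+\mu}{1-\mu}\le3n\mu^2=\frac34.
$$

By Pinsker's inequality, their total variation distance is at most $\sqrt{3/8}<2/3$. Under one of the two laws, the selector therefore chooses the wrong sign with probability at least $1/6$. This error costs $4\mu=2/\sqrt n$. ∎

### A.2 Auxiliary lemmas

We use two standard Gaussian inequalities.

* **Maurey–Pisier** (Pisier, 1986, Theorem 2.2). Let $Z,\tilde Z$ be independent standard Gaussian vectors, $\Psi$ a smooth Lipschitz map into a finite-dimensional space, and $\phi$ a convex Lipschitz function. Then
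$$\mathbb E\phi\big(\Psi(Z)-\mathbb E\Psi(Z)\big)\le\mathbb E\phi\big(\tfrac\pi2D\Psi(Z)[\tilde Z]\big).$$
* **Sudakov–Fernique** (Adler and Taylor, 2007, Theorem 2.2.3). If two bounded Gaussian processes have the same mean function, and every increment of the first has variance at most that of the second, then the expected supremum of the first is at most that of the second.

In Sections A.2 and A.3, constants depend only on $(\kappa,\sigma)$ unless indicated otherwise. We take $n$ larger than such a constant. For smaller $n$, Theorem 1 is trivial because every loss is at most $4$. Let $s_{\min}$ and $s_{\max}$ be the extreme singular values of $Z$, and let $A=(ZZ')^{-1}$.

**Lemma 1.** *Under Assumption 2, there are $a\in(0,1/2)$ and $c_1>0$ such that*

$$
\mathbb P\big(3a\sqrt n\le s_{\min}\le s_{\max}\le\sqrt n/(3a)\big)\ge1-2e^{-c_1n}.
$$

*Moreover, $\mathbb E s_{\min}^{-8}\le C$.*

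*Proof.* With probability at least $1-2e^{-u^2/2}$, all singular values lie within $\sqrt n+u$ of $\sqrt m$ (Davidson and Szarek, 2001, Theorem II.13). Take $u=(\sqrt m-\sqrt n)/2$. For the moment bound, $s_{\min}^{-2}\le\operatorname{tr}A$. Each diagonal entry of $A$ is distributed as $1/\chi^2_{k+2}$, whose $L^4$ norm is at most $C/n$. ∎

Let $\mathcal G$ be the set of $n\times m$ matrices whose singular values all lie in $[a\sqrt n,\sqrt n/a]$. Let $\varphi$ be the standard normal density.

**Lemma 2.** *Let $|s_0|\le b\le\rho$, and let $u$ be continuously differentiable on $[-\rho,\rho]$. There is a constant $C_b$, depending only on $b$, such that*

$$
\int_{-\rho}^{\rho}|u(s)-u(s_0)|\varphi(s)\,ds\le C_b\int_{-\rho}^{\rho}\Big|\frac{du}{ds}\Big|\varphi(s)\,ds.
$$

*Proof.* Write $u(s)-u(s_0)$ as the integral of the derivative and exchange the order of integration. Then use the Mills ratio bounds $\int_v^\infty\varphi\le C_b\varphi(v)$ for $v\ge-b$ and $\int_{-\infty}^v\varphi\le C_b\varphi(v)$ for $v\le b$. ∎

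**Lemma 3.** *Let $h_i$ be countably many vectors, let $\sum_ie^{-\ell_i}\le1$, and let $\eta>0$. Then*

$$
\mathbb E\sup_i\Big\{\xi'h_i-\eta\|h_i\|^2-\frac{\ell_i}{2\eta}\Big\}\le0.
$$

*Proof.* Call the $i$th term $Y_i$. Then $\mathbb Ee^{2\eta Y_i}=e^{-\ell_i}$, so $\exp(2\eta\,\mathbb E\sup_iY_i)\le\sum_ie^{-\ell_i}\le1$ by Jensen's inequality. ∎

### A.3 Proof of Theorem 1

Define

$$
r_f=y-f,\qquad\alpha_f=Ar_f,\qquad\gamma_f=Z'Ar_f,\qquad W_f=\|r_f\|^2-kq_f.
$$

Then $Z\gamma_f=r_f$, $\ q_f=\|\gamma_f\|^2$, $\ \nabla_Zq_f=-2\alpha_f\gamma_f'$ and $\mathbb EW_f=0$. In this notation $G=\mathbb EW_{\hat f}$.

For any vectors $r,\tilde r$,

$$
2\|rr'-\tilde r\tilde r'\|_F^2=\|r-\tilde r\|^2\|r+\tilde r\|^2+\big((r-\tilde r)'(r+\tilde r)\big)^2.
$$

Assumption 1 and (3.4) give $2\sigma\sqrt n\le\|r_f+r_g\|\le4\sqrt n$. Hence

$$
\sigma\sqrt n\,\|f-g\|\le\|r_fr_f'-r_gr_g'\|_F\le4\sqrt n\,\|f-g\|.\tag{A.1}
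$$

**Step 1: uniqueness and smoothing.** Let $\mathcal K$ be the closure of $\{(f,J(f)):f\in\mathcal F\}$ in $\mathbb R^{n+1}$. It is compact, and (3.4) and (A.1) extend to it. Passing from $\mathcal F$ to $\mathcal K$ does not change the minimum value of (3.1), with or without a deleted observation. We continue to write $(f,J(f))$ for the elements of $\mathcal K$.

The function $Z\mapsto\min_{\mathcal K}\{q_f+J(f)\}$ is locally Lipschitz on matrices of full row rank, so it is differentiable almost everywhere. At a point of differentiability, all minimizers have the same gradient $-2Ar_fr_f'AZ$. They therefore have the same $r_fr_f'$, and by (A.1) the same vector $f$.

The same argument applies when row $t$ is deleted, because the shortened vectors $r_f+r_g$ have squared norm at least $4\sigma^2n-16>0$. Thus, almost surely, all minimizers of the deleted problem agree outside coordinate $t$ and share the same $\gamma$.

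Fix a probability measure $\Pi$ with full support on $\mathcal K$. For $\lambda>0$, let $\langle\cdot\rangle$ denote the average under the probability measure proportional to

$$
\exp\{-\lambda(q_f+J(f))\}\,d\Pi.
$$

When both $f$ and $g$ appear inside the brackets, they are drawn independently from this measure. As $\lambda\to\infty$, the measure concentrates near the set of minimizers. The average of a continuous function that is constant on that set therefore converges to this constant.

**Step 2: an identity for $G$.** Put $D_{fg}=\gamma_f\gamma_f'-\gamma_g\gamma_g'$. We claim that

$$
G=\lim_{\lambda\to\infty}\lambda\,\mathbb E\big\langle\|D_{fg}\|_F^2\big\rangle.\tag{A.2}
$$

Consider the matrix field $U_f(Z)=r_f\gamma_f'$, and let $P=Z'AZ$ be the projection onto the row space of $Z$. We have $\operatorname{tr}(Z'U_f)=\|r_f\|^2$. Differentiation gives

$$
d\gamma_f=(I_m-P)(dZ)'\alpha_f-Z'A(dZ)\gamma_f.
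$$

It follows that

$$
\sum_j\frac{\partial\gamma_{f,j}}{\partial Z_{tj}}=(m-n)\alpha_{f,t}-\alpha_{f,t}=k\alpha_{f,t},
$$

and so $\operatorname{div}U_f=kq_f$. Since $\nabla_Zq_f=-2AU_f$, differentiating the weights as well gives

$$
\operatorname{div}\langle U_f\rangle=k\langle q_f\rangle+\lambda\big\langle\operatorname{tr}[(U_f-U_g)'A(U_f-U_g)]\big\rangle.
$$

Here $U_f-U_g=ZD_{fg}$ and $PD_{fg}=D_{fg}$, so the trace equals $\|D_{fg}\|_F^2$. Gaussian integration by parts now yields

$$
\mathbb E\langle W_f\rangle=\lambda\,\mathbb E\big\langle\|D_{fg}\|_F^2\big\rangle.
$$

The integration by parts is valid. Almost every coordinate line consists of matrices of full row rank, because $m-1\ge n$. Also, for fixed $n$ and $\lambda$, the field and its derivatives are bounded by a multiple of $1+s_{\min}^{-4}$, which is square integrable.

Finally, $\langle W_f\rangle\to W_{\hat f}$ almost surely, and $|W_f|\le4n(1+k\|A\|)$. Dominated convergence proves (A.2).

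**Step 3: sensitivity to the noise.** Let $u_t(Z)=\langle f_t\rangle$. Its gradient with respect to row $t$ is

$$
\nabla_{z_t}u_t=\lambda\big\langle(f_t-g_t)(\alpha_{f,t}\gamma_f-\alpha_{g,t}\gamma_g)\big\rangle.
$$

By the Cauchy–Schwarz inequality in $t$,

$$
\sum_t\|\nabla_{z_t}u_t\|\le\lambda\big\langle\|f-g\|\,\|\alpha_f\gamma_f'-\alpha_g\gamma_g'\|_F\big\rangle.
$$

We have $\alpha_f\gamma_f'-\alpha_g\gamma_g'=AZD_{fg}$ and $r_fr_f'-r_gr_g'=ZD_{fg}Z'$. For $Z\in\mathcal G$, these identities and (A.1) give

$$
\|\alpha_f\gamma_f'-\alpha_g\gamma_g'\|_F\le\frac{\|D_{fg}\|_F}{a\sqrt n},\qquad
\|f-g\|\le\frac{\sqrt n\,\|D_{fg}\|_F}{\sigma a^2}.
$$

Combining these bounds with (A.2),

$$
\limsup_{\lambda\to\infty}\sum_t\mathbb E\big[\mathbf 1\{Z\in\mathcal G\}\,\|\nabla_{z_t}u_t\|\big]\le\frac{G}{\sigma a^3}.\tag{A.3}
$$

**Step 4: deleting an observation by moving its noise.** Fix $t$ and condition on the other rows of $Z$. Let $(f^0,\gamma^0)$ be the selected solution of the deleted problem, so that $f^0=\hat f^{-t}$. Its residual on the remaining rows has squared norm at least $\sigma^2n-4\ge\sigma^2n/4$. In particular $\gamma^0\ne0$.

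Decompose

$$
z_t=S\,\frac{\gamma^0}{\|\gamma^0\|}+w,\qquad w\perp\gamma^0.
$$

Then $S$ is standard normal and independent of $w$ and of the other rows. Let $Z(s)$ be the matrix obtained by replacing $S$ with $s$, and define

$$
\mathcal E_t=\{Z(s)\in\mathcal G\text{ for all }|s|\le a\sqrt n\}.
$$

This event does not depend on $S$. Since $\|Z(s)-Z\|=|s-S|$, it occurs whenever $|S|\le a\sqrt n$ and the event in Lemma 1 occurs. Hence $\mathcal E_t\cap\{|S|\le a\sqrt n\}$ has probability at least $1-Ce^{-c_2n}$ for some $c_2>0$.

On $\mathcal E_t$, the remaining rows have operator norm at most $\sqrt n/a$, so $\|\gamma^0\|\ge a\sigma/2$. Consequently

$$
s_0=\frac{y_t-f^0_t}{\|\gamma^0\|}\qquad\text{satisfies}\qquad|s_0|\le\frac4{a\sigma}\le a\sqrt n.
$$

At $Z(s_0)$, the pair $(f^0,\gamma^0)$ also satisfies constraint $t$. The full problem and the deleted problem therefore have the same value there, and every minimizer of the full problem minimizes the deleted one. By Step 1, any such minimizer has $\gamma=\gamma^0$, and constraint $t$ then forces $f_t=f^0_t$. Thus, almost surely on $\mathcal E_t$, as $\lambda\to\infty$,

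$$
u_t(Z(s_0))\to\hat f^{-t}(x_t),\qquad u_t(Z)\to\hat f(x_t).
$$

On $\mathcal E_t$, apply Lemma 2 to $s\mapsto u_t(Z(s))$ with $b=4/(a\sigma)$ and $\rho=a\sqrt n$. The derivative of this function is at most $\|\nabla_{z_t}u_t\|$ in absolute value. Take expectations and use bounded convergence to get

$$
\mathbb E\big|\hat f(x_t)-\hat f^{-t}(x_t)\big|\le C_b\liminf_{\lambda\to\infty}\mathbb E\big[\mathbf 1\{Z\in\mathcal G\}\,\|\nabla_{z_t}u_t\|\big]+Ce^{-c_2n}.
$$

Summing over $t$ and using (A.3) proves (3.3):

$$
\Delta\le C_1(G+1).\tag{A.4}
$$

**Step 5: bounding $G$ by the variance.** Put $\Lambda=4\pi/(\kappa a^3)$. Fix $g\in\mathcal F$ and a deterministic function $\omega:\mathcal F\to[0,\infty]$ that is not identically infinite. We claim that

$$
G\le\mathbb E\,\omega(\hat f)+\max\Big\{0,\ \mathbb E_\xi\sup_f\big[\Lambda\xi'(f-g)-\omega(f)\big]\Big\}+C.\tag{A.5}
$$

Define the convex Lipschitz function

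$$
\phi(Q)=\sup_f\big[r_f'Qr_f-r_g'Qr_g-\omega(f)\big].
$$

Since $\mathbb EW_g=0$, we have $G\le\mathbb E\,\omega(\hat f)+\mathbb E\phi(I_n-kA)$.

Apply the Maurey–Pisier inequality to $\Psi(Z)=-k(ZZ'+\varepsilon I_n)^{-1}$ and let $\varepsilon\to0$. The moment bound in Lemma 1 justifies the limit. We obtain

$$
\mathbb E\phi(I_n-kA)\le\mathbb E\sup_f\big[Y_f-Y_g-\omega(f)\big],\qquad Y_f=\pi k\,\alpha_f'\tilde Z\gamma_f.
$$

Given $Z$, the process $Y$ is centered Gaussian. Since $\alpha_f\gamma_f'=Ar_fr_f'AZ$, inequality (A.1) shows that $Y_f-Y_h$ has conditional standard deviation at most

$$
\Lambda_Z\|f-h\|,\qquad\Lambda_Z=4\pi k\sqrt n\,s_{\min}^{-3}.
$$

On $\mathcal G$ we have $\Lambda_Z\le\Lambda$. There, the Sudakov–Fernique inequality bounds the conditional expected supremum by the Gaussian term in (A.5). Off $\mathcal G$, the same inequality bounds it by $\Lambda_Z\,\mathbb E_\xi\sup_f\xi'(f-g)\le2n\Lambda_Z$. By Lemma 1 and the Cauchy–Schwarz inequality, $\mathbb E[2n\Lambda_Z\mathbf 1\{Z\notin\mathcal G\}]\le C$. This proves (A.5).

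Take $\omega(f)=\Lambda c\{\|f-g\|^2+nJ(f)\}$, and average (A.5) over $g$ drawn independently from the law of $\hat f$. Since $\mathbb E\|\hat f-g\|^2=2V$,

$$
G\le\Lambda c\,\{2V+n\,\mathbb EJ(\hat f)\}+\Lambda n\,\mathfrak C_n(c)+C.\tag{A.6}
$$

If $\mathcal F$ is finite, take instead $\omega(f)=\Lambda\{c\|f-g\|^2+\ell(f)/(2c)\}$ with $\ell(f)=-\log\mathbb P(\hat f=f)$. The Gaussian term in (A.5) then vanishes by Lemma 3, and

$$
G\le2\Lambda cV+\frac{\Lambda H}{2c}+C.\tag{A.7}
$$

**Step 6: the Jensen gap absorbs $G$.** Let $V^-=\sum_t\operatorname{Var}\hat f^{-t}(x_t)$. Since $|\hat f(x_t)-\hat f^{-t}(x_t)|\le2$, we have $V\le2V^-+4\Delta$. Squared loss is $4$-Lipschitz on $[-1,1]$, so for $B\ge2$,

$$
\begin{aligned}
n\,\mathrm{LOO}_B&=\sum_t\mathbb E\big(y_t-\hat f^{-t}(x_t)\big)^2-(1-1/B)V^-\\
&\le\mathbb E\|r_{\hat f}\|^2+4\Delta-V^-/2\\
&\le\mathbb E\|r_{\hat f}\|^2+5\Delta-V/4.
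\end{aligned}
$$

For any fixed $f\in\mathcal F$, optimality gives $q_{\hat f}+J(\hat f)\le q_f+J(f)$. Hence

$$
\mathbb E\|r_{\hat f}\|^2=G+k\,\mathbb Eq_{\hat f}\le G+\|r_f\|^2+kJ(f)-k\,\mathbb EJ(\hat f).
$$

With $C_2=1+5C_1$, inequality (A.4) now gives

$$
n\,\mathrm{LOO}_B\le\|r_f\|^2+kJ(f)+C_2(G+1)-V/4-\kappa n\,\mathbb EJ(\hat f).
$$

Choose $c_0=\min\{1/8,\kappa\}/(C_2\Lambda)$. For $c\le c_0$, substitute (A.6). The terms in $V$ and $\mathbb EJ(\hat f)$ then have nonpositive coefficients, which proves (i). Substituting (A.7) with $c=c_0$ proves (ii). ∎

### A.4 Proof of Theorem 2

**Part (i).** We may assume that $n$ is large. Adjoin the new observation to obtain $n+1$ rows. Assumption 2 holds for this sample size with $\kappa/2$ in place of $\kappa$, and $(k-1)/(n+1)\le k/n$. Because the rows are i.i.d., the left side of (3.5) equals the expectation of $\mathrm{LOO}_B$ on the enlarged sample.

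Let $c$ be the smaller of $\sigma^2/300$ and the constant $c_0$ of Theorem 1 for $(\kappa/2,\sigma/\sqrt2)$. If $\mathbb E\,\mathfrak C_{n+1}(c)>c$, then (3.5) is trivial for $C\ge4/c$.

Otherwise, Assumption 1 and the definition of $\mathfrak C_{n+1}$ give

$$
\mathbb E\sup_f\frac{\xi'f}{n+1}\le\mathbb E\,\mathfrak C_{n+1}(c)+5c\le6c.
$$

The class of midpoints $h=(f+g)/2$ has the same Gaussian average. Symmetrization, the contraction inequality, and the comparison of Rademacher with Gaussian averages yield

$$
\mathbb E\sup_h\Big\{R(h)-\frac{\|y-h\|^2}{n+1}\Big\}\le8\sqrt{\pi/2}\cdot6c\le\frac{\sigma^2}4.
$$

By the bounded differences inequality, this supremum exceeds $\sigma^2/2$ with probability at most $e^{-\sigma^4n/128}$. Every function $h$ has $R(h)\ge\sigma^2$. Outside the exceptional event, (3.4) therefore holds with $\sigma^2/2$.

Apply Theorem 1(i) there with a fixed comparator $f$, and use $\mathrm{LOO}_B\le4$ on the exceptional event. Taking expectations and then the infimum over $f$ proves (3.5).

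**Part (ii).** The fresh noise terms are conditionally independent and centered, so they add exactly $\mathbb E\|\hat\gamma\|^2/B$ to the risk. For any fixed $f$, optimality gives $\mathbb E\|\hat\gamma\|^2\le\mathbb Eq_f+1\le4/\kappa+1$. ∎

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** For (i), Lemma 3 with $\ell_i=\log M$ gives $(n+1)\mathfrak C_{n+1}(c)\le\log M/(2c)$.

For the other parts, let $f^\circ$ be the point nearest to $f$ in an empirical $\delta$-cover. Since $\|f-g\|^2\ge\frac12\|f^\circ-g\|^2-(n+1)\delta^2$,

$$
\xi'(f-g)-c\|f-g\|^2\le\Big[\xi'(f^\circ-g)-\frac c2\|f^\circ-g\|^2\Big]+\xi'(f-f^\circ)+c(n+1)\delta^2.\tag{A.8}
$$

For (ii), cover each retained class at scale $\delta=1/n$, and use for $f$ the cover of the class that determines $J(f)$. Give each center from $\mathcal F_j$ the length $d_j\log(en)+\ell_j$. These lengths satisfy the summability condition of Lemma 3. Since $K\ge c^{-2}$, the term $c(n+1)J(f)$ is at least the length of $f^\circ$ divided by $c$.

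By Lemma 3 with $\eta=c/2$, the bracket in (A.8) minus $c(n+1)J(f)$ has nonpositive expected supremum. The remaining two terms have bounded expected supremum by the Cauchy–Schwarz inequality. Hence $\mathfrak C_{n+1}(c)\le C/n$, and (3.5) gives the claim for the retained classes. For a discarded class, $J_j>1$ and the claim is trivial when $C\ge4$.

For (iii), the differences $f-f^\circ$ have empirical norm at most $\delta$. Their log covering number at scale $\varepsilon\le\delta$ is at most $2L\varepsilon^{-\nu}$. Lemma 3 and Dudley's entropy integral, applied to (A.8), give

$$
\mathfrak C_{n+1}(c)\le C\Big(\frac{\delta^{-\nu}}n+\frac{\delta^{1-\nu/2}}{\sqrt n}+\delta^2\Big).
$$

Take $\delta=n^{-1/(2+\nu)}$. ∎

**Corollary 2.** For each $j$, the $n$ training dates and the date $T+1$ are at least $b$ apart. Applying the definition of $\beta_{\rm mix}$ repeatedly, their joint law is within total variation distance $n\beta_{\rm mix}(b)$ of the product of the marginals. The loss lies in $[0,4]$, so Theorem 2 gives the bound for each $j$. Convexity gives it for the average. ∎

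### A.6 Proof of Theorem 3

Let $x$ be constant, let $y_t\in\{-1,1\}$ have mean $\mu\in(0,1/2]$, and let $\mathcal F=\{-h,h\}$ with $h\in(0,1]$. The better model is $h$. With $\iota$ the vector of ones, $q_{-h}-q_h=4h\,\iota'Ay$. Hence $\hat f=h\operatorname{sign}(\iota'Ay)$.

Rotate $\mathbb R^n$ so that $e=\iota/\sqrt n$ is the first basis vector. Then $y$ becomes $(\sqrt n\,\bar y,\ y_\perp')'$, where $\bar y$ is the sample mean and $\|y_\perp\|^2=n(1-\bar y^2)$. Let $z_1'$ be the first row of the rotated noise matrix and $Z_2$ its remaining rows. Block inversion gives

$$
\frac{e'Ay}{e'Ae}=\sqrt n\,\bar y-z_1'Z_2'(Z_2Z_2')^{-1}y_\perp.
$$

Given $Z_2$ and $y$, the last term is centered normal with variance $y_\perp'(Z_2Z_2')^{-1}y_\perp$. Given $y$, this variance is distributed as $\|y_\perp\|^2/\chi_d^2$. Therefore, conditionally on $y$,

$$
\hat f\ \text{ has the law of }\ h\operatorname{sign}\Big(\bar y+\sqrt{(1-\bar y^2)/d}\ \tau\Big),
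$$

where $\tau$ is an independent Student $t$ variable with $d\ge2$ degrees of freedom. Uniformly in $d$, $\mathbb P(\tau<-1)$ is bounded away from zero and $\mathbb E|\tau|$ is bounded.

Put $\psi=\mathbb E(\hat f\mid y)/h$. By Jensen's inequality, the regret for every $B$ is at least the regret of the forecast $h\psi$, which equals

$$
2h\mu\,\mathbb E(1-\psi)-h^2\,\mathbb E(1-\psi^2).\tag{A.9}
$$

*Too few noise predictors.* Take $\mu=1/(2\sqrt d)$ and $h=\mu/2$. Since $1-\psi^2\le2(1-\psi)$, expression (A.9) is at least $\mu^2\,\mathbb P(\hat f=-h)$. The sign is negative whenever $-1/2\le\bar y\le\mu$ and $\tau<-1$. By the Berry–Esseen theorem, the first event has probability at least $1/3$ for large $n$. The regret is therefore at least $c/d$.

*Too many noise predictors.* Take $\mu=n^{-1/2}$. Since $\psi\le0$ when $\bar y\le0$, for large $n$ we have

$$
\mathbb E(1-\psi)\ge\mathbb P(\bar y\le0)\ge c_3
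$$

for some $c_3\in(0,1)$. Also,

$$
\mathbb E(1-\psi^2)\le2\,\mathbb E(1-|\psi|)\le2\,\mathbb P\big(|\bar y|\le|\tau|/\sqrt d\big)\le C_3\varepsilon,\qquad\varepsilon=\sqrt{n/d}+n^{-1/2}.
$$

The last inequality is the Berry–Esseen theorem applied conditionally on $\tau$, and we may take $C_3\ge1$. Choose $h=c_3\mu/(C_3\varepsilon)$, which is at most $1$. Then (A.9) is at least

$$
\frac{c_3^2}{C_3\,n\varepsilon}\ge\frac cn\min\big(\sqrt{d/n},\sqrt n\big).
$$

In both constructions $\operatorname{Var}(y\mid x)\ge3/4$, so the lower bound on $\mathcal R(n,m,B)$ follows. It shows that $\mathcal R(n,m,B)=O(1/n)$ forces $d\asymp n$. The converse is Corollary 1(i). ∎
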